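\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\hN}{\widehat N}
\newcommand{\epi}{\mathrm{epi}(T)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Limiting normals and the bilateral minimal time function]{Limiting Variational Analysis for the Bilateral Minimal Time Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
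For a Lipschitz differential inclusion with convex values, L. V. Nguyen proved that the Fr\'echet normal cone to the epigraph of the bilateral minimal time function is the graph of the Hamiltonian over the Fr\'echet normal cone to the sub-level set. We prove this identity under a continuity condition at one endpoint, with no assumption on the dynamics elsewhere. We then extend it to limiting normal cones. It holds outside a meagre set of levels, and outside a countable set of levels if the dynamics is Lipschitz near one endpoint. Both bounds are optimal. The limiting identity can fail on any prescribed countable set of levels for Lipschitz dynamics, and on any prescribed meagre set for dynamics with a given modulus of continuity $\omega$ such that $\omega(\tau)/\tau\to\infty$ as $\tau\to0+$. Consequences for Clarke normal cones, Clarke regularity and Lipschitz continuity are derived.
\end{abstract}
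\maketitle

\section{Introduction}
Given a multifunction $F:\R^n\rightrightarrows\R^n$, consider the differential inclusion
\begin{equation}\label{DI}
\dot x(t)\in F(x(t))\qquad\text{for a.e. }t.
\end{equation}
Its bilateral minimal time function $T(\alpha,\beta)$ is the infimum of the durations of the trajectories that go from $\alpha$ to $\beta$. The sub-level sets of $T$ and the Hamiltonian of $F$ are
$$\cR(r)=\{(\alpha,\beta):T(\alpha,\beta)\le r\},\qquad h(x,\zeta)=\inf_{v\in F(x)}\langle v,\zeta\rangle .$$

The function $T$ goes back to Clarke and Nour \cite{CN04}. Nour \cite{N06} computed its proximal subdifferential, following the formula of Wolenski and Zhuang \cite{WZ} for a fixed target. State constraints were considered in \cite{NS}. Nguyen related the normals to the sub-level sets with the normals to the epigraph, first for a fixed target \cite{Ng16} and then for $T$ \cite{Ng17}. The main result of the latter paper, \cite[Theorem 3.6]{Ng17}, assumes that $F$ is locally Lipschitz on $\R^n$, with nonempty compact convex values and linear growth. It states that for $0<r=T(\alpha,\beta)<+\infty$ the Fr\'echet normal cones satisfy
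\begin{equation}\label{IF}
\hN_{\epi}((\alpha,\beta),r)=\big\{((\zeta,\theta),h(\alpha,\zeta)):(\zeta,\theta)\in\hN_{\cR(r)}(\alpha,\beta)\big\},
\end{equation}
and that $h(\alpha,\zeta)=h(\beta,-\theta)$ on these cones.

Lipschitz continuity, Clarke regularity and generalized gradients are governed by the larger \emph{limiting} normal cones. This leads to the question whether
\begin{equation}\label{IL}
N_{\epi}((\alpha,\beta),r)=\big\{((\zeta,\theta),h(\alpha,\zeta)):(\zeta,\theta)\in N_{\cR(r)}(\alpha,\beta)\big\}.
\end{equation}
One cannot obtain \eqref{IL} by taking limits in \eqref{IF}. The left-hand side collects normals from all levels near $r$, whereas the right-hand side sees a single level. In fact \eqref{IL} can fail for a bilinear system (Example \ref{bilinear}). The same obstruction is known for distance functions. It led Mordukhovich and Nam \cite{MN05,MN11} to work with a right-sided subdifferential, which discards the levels below $r$; see also Nam and Cuong \cite[Theorem 5.4]{NC}. Those papers treat constant dynamics and a fixed target.

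Here we keep the full limiting cone and determine how large the set of levels at which \eqref{IL} fails can be. The main result is Theorem \ref{main}. Together with Theorems \ref{frechet}, \ref{sharpL} and \ref{sharpC} it gives the following.
\begin{itemize}
\item[(a)] Identity \eqref{IF} holds as soon as $F$ is continuous, with nonempty compact values, near $\alpha$. If $F$ is upper semicontinuous with nonempty compact convex values near $\alpha$, continuity at the single point $\alpha$ is enough.
\item[(b)] Under the same condition, \eqref{IL} holds for all $r$ outside a meagre set that depends only on $F$.
\item[(c)] If $F$ is Lipschitz near $\alpha$, then \eqref{IL} holds for all $r$ outside a \emph{countable} set that depends only on $F$.
\item[(d)] Statements (b) and (c) are optimal, already in the plane. In particular, for H\"older continuous dynamics \eqref{IL} can fail at almost every level.
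\end{itemize}
Nothing is assumed away from $\alpha$, so discontinuous dynamics and state constraints are covered. No growth or controllability condition is used. The roles of $\alpha$ and $\beta$ can be exchanged, but a condition at one of them is needed (Example \ref{jump}).

The proof of (c) rests on a description that is valid at every level (Theorem \ref{sides}). Regard the limiting normal bundle of $\cR(t)$ as a function of $t$. This function is right-continuous, and its left limit at $r$ exists and gives exactly the limiting normals to the epigraph at height $r$. So \eqref{IL} fails only at the jumps, and these can be counted by a packing argument.

Several ingredients come from earlier work. Comparing two levels by shortening or prolonging a trajectory is the method of \cite{WZ,N06,Ng16,Ng17}. That normals to reachable sets can be traced back in time is a classical aspect of the maximum principle; see \cite{Lo,Ng16,KLR}. Proposition \ref{back} is a quantitative version of it, derived from Filippov's theorem. The category argument for (b) is the one behind Fort's theorem \cite{Fo}. Countable exceptional sets of radii also occur for the volume and the surface measures of parallel sets \cite{RaW}. We are not aware of earlier results of the type (b)--(d) for minimal time functions.

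Section 2 collects definitions and the results that we quote. Section 3 contains the proofs of (a)--(c) and their consequences. Section 4 contains the examples.

\section{Preliminaries}
\subsection{Notations and basic facts}
Our reference for variational analysis is \cite{RW}. All products of Euclidean spaces carry the Euclidean norm $\|\cdot\|$. We write $B(x,\rho)$ for an open ball, $\bar B$ for the closed unit ball and $d_H$ for the Hausdorff distance. A set is \emph{meagre} if it is a countable union of nowhere dense sets. Finite sets count as countable.

Let $S\subset\R^m$ be closed, $z\in S$ and $\eps\ge0$. A vector $p$ is an \emph{$\eps$-normal} to $S$ at $z$ if
$$\langle p,w-z\rangle\le\eps\|w-z\|+o(\|w-z\|)\qquad\text{as }S\ni w\to z.$$
The $0$-normals form the \emph{Fr\'echet normal cone} $\hN_S(z)$, which is convex. The \emph{limiting normal cone} $N_S(z)$ consists of the limits of sequences $p_k\in\hN_S(z_k)$ with $S\ni z_k\to z$. The graph of $N_S$ is closed. The \emph{Clarke normal cone} is $N^C_S(z)=\cl\co N_S(z)$, and $S$ is \emph{Clarke regular} at $z$ if $N_S(z)=\hN_S(z)$. For a set that is not closed, all these notions refer to its closure. This convention does not affect $\eps$-normals or Fr\'echet normals.

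We need two standard facts.
\begin{itemize}
\item[(N1)] The pairs $(z,p)$ such that $z$ is the unique nearest point of $S$ to $z+\eta p$, for some $\eta>0$, are dense in the graph of $N_S$. If $z$ is any nearest point of $S$ to $q$, then $q-z\in\hN_S(z)$.
\item[(N2)] If $p$ is an $\eps$-normal to $S$ at $z$, then $\dist(p,N_S(z))\le\eps$.
\end{itemize}
For (N1) see \cite[6.16 and 6.18]{RW}. For (N2), let $\eps'>\eps$. Then $z$ is a local minimizer on $S$ of $w\mapsto\eps'\|w-z\|-\langle p,w\rangle$, and so $p\in N_S(z)+\eps'\bar B$ by \cite[Theorem 8.15]{RW}.

Let $f$ be lower semicontinuous and finite at $z$. Its \emph{limiting} and \emph{singular subdifferentials} are
\begin{align*}
\partial f(z)&=\{p:(p,-1)\in N_{\mathrm{epi}(f)}(z,f(z))\},\\
\partial^\infty f(z)&=\{p:(p,0)\in N_{\mathrm{epi}(f)}(z,f(z))\}.
\end{align*}
The function $f$ is finite and Lipschitz near $z$ if and only if $\partial^\infty f(z)=\{0\}$; see \cite[Theorems 8.9 and 9.13]{RW}.

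\subsection{The bilateral minimal time function}
Throughout, $F:\R^n\rightrightarrows\R^n$ is an arbitrary multifunction, and its values may be empty. A \emph{trajectory} of $F$ on $[0,\tau]$, $\tau\ge0$, is an absolutely continuous solution of \eqref{DI} on this interval. With $\inf\emptyset=+\infty$, we set
$$T(\alpha,\beta)=\inf\{\tau\ge0:\text{some trajectory on $[0,\tau]$ has }x(0)=\alpha,\ x(\tau)=\beta\}.$$
Then $T$ vanishes on the diagonal and satisfies the triangle inequality. A closed state constraint is imposed by letting $F$ be empty outside it.

We use the following local conditions at a point $\alpha\in\R^n$.
\begin{itemize}
\item[(C)] In a neighborhood of $\alpha$, the map $F$ has nonempty compact values and is either lower semicontinuous, or upper semicontinuous with convex values. Moreover, $d_H(F(x),F(\alpha))\to0$ as $x\to\alpha$.
\item[(L)] In a neighborhood of $\alpha$, the map $F$ has nonempty compact values and is Lipschitz with respect to $d_H$.
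\end{itemize}
Condition (L) implies (C). Under the hypotheses of \cite{Ng17}, (L) holds everywhere, and $\epi$ and the sets $\cR(r)$ are closed \cite{N06}. If $F$ is merely upper semicontinuous with nonempty compact convex values, then (C) holds outside a meagre subset of $\R^n$ \cite{Fo}.

We quote two classical results. The first is the local existence theorem; see \cite[Chapter 2]{AC}, and \cite{Br} for the lower semicontinuous case.

\begin{Theorem}\label{exist}
On $B(a,2\rho)$, let $G$ have nonempty compact values contained in $M\bar B$, and let it be either lower semicontinuous, or upper semicontinuous with convex values. Then every point of $B(a,\rho)$ is the initial point of a trajectory of $G$ on $[0,\rho/M]$ that stays in $B(a,2\rho)$.
\end{Theorem}

The second is a special case of Filippov's theorem \cite{Fi}; see also \cite[Section 2.4]{AC}.

\begin{Theorem}\label{filippov}
Let $x(\cdot)$ be a trajectory of $G$ on $[0,\sigma]$. Suppose that $G$ has nonempty compact values and is $L$-Lipschitz on the closed $\rho$-neighborhood of $x([0,\sigma])$. If $e^{L\sigma}\|u-x(0)\|<\rho$, then $G$ has a trajectory $\xi(\cdot)$ on $[0,\sigma]$ with $\xi(0)=u$ and $\|\dot\xi(s)-\dot x(s)\|\le Le^{Ls}\|u-x(0)\|$ for a.e. $s$. In particular,
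$$\|(\xi(\sigma)-x(\sigma))-(u-x(0))\|\le(e^{L\sigma}-1)\|u-x(0)\|.$$
\end{Theorem}

\section{Normals to the sub-level sets and to the epigraph}
Points of $\R^n\times\R^n$ are denoted by $z$ or $w$, and normal vectors by $p=(\zeta,\theta)$. Set
$$\cA=\{(x(0),x(\tau),t):x(\cdot)\text{ is a trajectory of $F$ on }[0,\tau],\ 0\le\tau\le t\}.$$
Then $\cA\subset\epi\subset\cl\cA$. We put
\begin{gather*}
E=\cl\cA=\cl\epi,\qquad E_t=\{z:(z,t)\in E\},\\
W=\{(x,y):F\text{ is bounded in a neighborhood of }x\}.
\end{gather*}
The set $W$ is open, and the closed sets $E_t$ increase with $t$.

In order to include the diagonal, we use $h_-(\alpha,\zeta)=\min\{h(\alpha,\zeta),0\}$. For $N\subset\R^n\times\R^n$ we define
$$\Gamma_\alpha(N)=\{((\zeta,\theta),h_-(\alpha,\zeta)):(\zeta,\theta)\in N\}.$$
When $\alpha\ne\beta$, Proposition \ref{limsup} will show that $h_-=h$ on all the cones under consideration.

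The first two lemmas move a point of $E$ to a lower and to a higher level.

\begin{Lemma}\label{down}
Let $K\subset M\bar B$ be nonempty, compact and convex, with $M>0$, and suppose that $F(x)\subset K$ for all $x\in B(a,2\rho)$. Let $(x,y,t)\in E$, $x\in B(a,\rho)$ and $0<\sigma\le\min\{t,\rho/M\}$. Then there are $\sigma'\in[0,\sigma]$ and $x'\in x+\sigma'K$ such that $(x',y,t-\sigma)\in E$, and either $\sigma'=\sigma$ or $x'=y$.

Moreover, $E_t\cap W=\cl\cR(t)\cap W$ for every $t>0$.
\end{Lemma}
\begin{proof}
Choose trajectories $x_k(\cdot)$ on $[0,\tau_k]$ and numbers $t_k\ge\tau_k$ with
$$(x_k(0),x_k(\tau_k),t_k)\to(x,y,t).$$
We may assume that $t_k\ge t$ and $x_k(0)\in B(a,\rho)$. Let $\sigma_k=\min\{\sigma,\tau_k\}$. Since $M\sigma\le\rho$, the arc $x_k(\cdot)$ stays in $B(a,2\rho)$ on $[0,\sigma_k]$. Hence
$$x_k(\sigma_k)\in x_k(0)+\sigma_kK,\qquad(x_k(\sigma_k),x_k(\tau_k),t_k-\sigma)\in\cA.$$
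Along a subsequence, $\sigma_k\to\sigma'$ and $x_k(\sigma_k)\to x'$. If $\sigma'<\sigma$, then $\sigma_k=\tau_k$ for large $k$, and so $x'=y$. This proves the first assertion.

Clearly $\cl\cR(t)\subset E_t$. Conversely, let $(x,y)\in E_t\cap W$ and take $x_k(\cdot)$ as above. The numbers $s_k=\max\{\tau_k-t,0\}$ tend to $0$, and $F$ is bounded near $x$. Thus the points $(x_k(s_k),x_k(\tau_k))\in\cR(t)$ converge to $(x,y)$.
\end{proof}

Consequently $E_t$ and $\cR(t)$ have the same normals at points of $W$. We use this without further mention.

Suppose now that (C) holds at $\alpha$, and let $M=1+\max_{v\in F(\alpha)}\|v\|$. For $\eps\in(0,1)$, fix $\rho_\eps>0$ such that $B(\alpha,2\rho_\eps)$ lies in the neighborhood given by (C) and
$$d_H(F(x),F(\alpha))<\eps\qquad\text{for all }x\in B(\alpha,2\rho_\eps).$$
Lemma \ref{down} applies on this ball with $K=\co F(\alpha)+\eps\bar B$.

\begin{Lemma}\label{up}
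Assume (C) at $\alpha$. Let $(x,y,t)\in E$, $x\in B(\alpha,\rho_\eps)$, $v\in F(\alpha)$ and $0<\sigma\le\rho_\eps/M$. Then there is $x'$ with $(x',y,t+\sigma)\in E$ and $\|x'-x+\sigma v\|\le\eps\sigma$.
\end{Lemma}
\begin{proof}
For $u\in B(\alpha,2\rho_\eps)$, let $G(u)=\cl(F(u)\cap B(v,\eps))$ in the lower semicontinuous case, and $G(u)=F(u)\cap(v+\eps\bar B)$ in the other case. These sets are nonempty and compact. The map $G$ is lower semicontinuous in the first case, and upper semicontinuous with convex values in the second.

By Theorem \ref{exist}, $-G$ has a trajectory $\xi(\cdot)$ on $[0,\sigma]$ with $\xi(0)=x$. The point $x'=\xi(\sigma)$ satisfies the required estimate, and $\xi(\sigma-\cdot)$ is a trajectory of $F$ from $x'$ to $x$. If $(x,y,t)\in\cA$, concatenation gives $(x',y,t+\sigma)\in\cA$. In general, approximate $(x,y,t)$ by points of $\cA$ and take a cluster point of the corresponding points $x'$.
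\end{proof}

The next proposition is an approximate form of \eqref{IF}. It is valid at all points near $\alpha$, including those where $F$ is discontinuous.

\begin{Proposition}\label{approx}
Assume (C) at $\alpha$. Let $t>0$, $z=(x,y)\in E_t$, $x\in B(\alpha,\rho_\eps)$ and $p=(\zeta,\theta)$. Put $m=h_-(\alpha,\zeta)$.
\begin{itemize}
\item[(i)] If $(p,\lambda)\in\hN_E(z,t)$, then $p\in\hN_{E_t}(z)$ and $|\lambda-m|\le\eps\|\zeta\|$. If also $x\ne y$, then $h(\alpha,\zeta)\le\eps\|\zeta\|$.
\item[(ii)] If $p\in\hN_{E_t}(z)$, then $(p,m)$ is an $\eps\|\zeta\|$-normal to $E$ at $(z,t)$.
\end{itemize}
\end{Proposition}
\begin{proof}
Let $(w,s)\in E$ be close to $(z,t)$ and let $\sigma>0$ be small. We claim that there are $w^-\in E_{s-\sigma}$ and $w^+\in E_{s+\sigma}$ with $\|w^\pm-w\|\le M\sigma$ and
\begin{equation}\label{moves}
\langle p,w^--w\rangle\ge\sigma(m-\eps\|\zeta\|),\qquad\langle p,w^+-w\rangle\ge-\sigma(m+\eps\|\zeta\|).
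\end{equation}
Take $w^-$ from Lemma \ref{down}, with $K=\co F(\alpha)+\eps\bar B$. Then
\begin{equation}\label{cut}
\langle p,w^--w\rangle\ge\sigma'(h(\alpha,\zeta)-\eps\|\zeta\|).
\end{equation}
This gives the first inequality in \eqref{moves}, because $h(\alpha,\zeta)\ge m$, $m\le0$ and $0\le\sigma'\le\sigma$. If $h(\alpha,\zeta)\ge0$, take $w^+=w$. Otherwise take $w^+$ from Lemma \ref{up}, with $v\in F(\alpha)$ such that $\langle v,\zeta\rangle=m$. The claim follows.

(i) Restricting the normal inequality to the level $t$ gives $p\in\hN_{E_t}(z)$. Now take $(w,s)=(z,t)$ above and test the normal inequality at $(w^\pm,t\pm\sigma)$. We obtain
$$\sigma(m-\eps\|\zeta\|-\lambda)\le o(\sigma),\qquad\sigma(\lambda-m-\eps\|\zeta\|)\le o(\sigma).$$
Hence $|\lambda-m|\le\eps\|\zeta\|$. If $x\ne y$, then $\sigma'=\sigma$ whenever $M\sigma<\|x-y\|$. In this case \eqref{cut} gives $h(\alpha,\zeta)-\eps\|\zeta\|\le\lambda$. Finally, $\lambda\le0$ because $(z,t+\sigma)\in E$.

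(ii) Let $(w,s)\in E$ be close to $(z,t)$ and put $\sigma=|s-t|$. Let $w'$ be $w^-$, $w$ or $w^+$ according as $s>t$, $s=t$ or $s<t$. Then $w'\in E_t$, and \eqref{moves} gives in each case
$$\langle p,w-z\rangle+m(s-t)\le\langle p,w'-z\rangle+\eps\|\zeta\|\,|s-t|.$$
Since $p\in\hN_{E_t}(z)$ and $\|w'-z\|\le\|w-z\|+M|s-t|$, the first term on the right is at most $o(\|(w,s)-(z,t)\|)$.
\end{proof}

\begin{Theorem}\label{frechet}
Let $r>0$ and $z=(\alpha,\beta)\in\cl\cR(r)$. If (C) holds at $\alpha$, then
$$\hN_{\epi}(z,r)=\Gamma_\alpha\big(\hN_{\cR(r)}(z)\big).$$
If $\alpha\ne\beta$, then $h(\alpha,\zeta)\le0$ for all $(\zeta,\theta)\in\hN_{\cR(r)}(z)$, so that \eqref{IF} holds.
\end{Theorem}
\begin{proof}
Proposition \ref{approx} applies at $(z,r)$ for every $\eps\in(0,1)$. Let $\eps\to0+$.
\end{proof}

We turn to limiting normals. For $t>0$, the limiting normal bundle of $\cR(t)$ is the nonempty closed set
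$$\cG(t)=\{(z,p):z\in\cl\cR(t),\ p\in N_{\cR(t)}(z)\}\subset\R^{4n}.$$

\begin{Proposition}\label{limsup}
Let $r>0$, $z=(\alpha,\beta)\in\cl\cR(r)$ and $p=(\zeta,\theta)$, and assume (C) at $\alpha$. Then $(p,\lambda)\in N_{\epi}(z,r)$ if and only if $\lambda=h_-(\alpha,\zeta)$ and
\begin{equation}\label{seq}
\text{there are $t_k\to r$ and $(z_k,p_k)\in\cG(t_k)$ with $(z_k,p_k)\to(z,p)$.}
\end{equation}
If this holds and $\alpha\ne\beta$, then $\lambda=h(\alpha,\zeta)$.
\end{Proposition}
\begin{proof}
Let $(p_k,\lambda_k)\in\hN_E(z_k,t_k)$, with $(z_k,t_k)\to(z,r)$ and $(p_k,\lambda_k)\to(p,\lambda)$. For each $\eps$, Proposition \ref{approx}(i) applies at $(z_k,t_k)$ when $k$ is large. It gives \eqref{seq} and, in the limit, $|\lambda-h_-(\alpha,\zeta)|\le\eps\|\zeta\|$. If $\alpha\ne\beta$, it also gives $h(\alpha,\zeta)\le\eps\|\zeta\|$. Now let $\eps\to0+$.

Conversely, assume \eqref{seq}. By the definition of limiting normals, we may take $p_k=(\zeta_k,\theta_k)\in\hN_{E_{t_k}}(z_k)$. Proposition \ref{approx}(ii) and (N2) show that
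$$\dist\big((p_k,h_-(\alpha,\zeta_k)),N_E(z_k,t_k)\big)\to0.$$
Since the graph of $N_E$ is closed, $(p,h_-(\alpha,\zeta))\in N_E(z,r)$.
\end{proof}

It remains to study how $\cG(t)$ depends on $t$. The following lemma is an instance of the approximation of normals under set convergence \cite[6.18]{RW}.

\begin{Lemma}\label{inner}
If $r>0$, $(z,p)\in\cG(r)$ and $z\in W$, then $\dist((z,p),\cG(t))\to0$ as $t\to r$.
\end{Lemma}
\begin{proof}
The pairs that satisfy the conclusion form a closed set. By (N1) we may therefore assume that $z$ is the unique nearest point of $E_r$ to $q=z+\eta p$, for some $\eta>0$. Let $z_t$ be a nearest point of $E_t$ to $q$.

We have $z\in E_t$ for $t\ge r$, and Lemma \ref{down} gives $\dist(z,E_t)\to0$ as $t\to r-$. Hence $\limsup_{t\to r}\|q-z_t\|\le\|q-z\|$. Since $E$ is closed, every cluster point of $z_t$ as $t\to r$ lies in $E_r$. It follows that $z_t\to z$. For $t$ near $r$ the pair $(z_t,(q-z_t)/\eta)$ belongs to $\cG(t)$, and it tends to $(z,p)$.
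\end{proof}

Lemma \ref{inner} provides no rate. Under (L) there is a uniform linear rate in the direction of decreasing levels.

\begin{Proposition}\label{back}
Let $L,M>0$. On $B(a,3\rho)$, let $F$ be $L$-Lipschitz with nonempty compact values contained in $M\bar B$. Put $\sigma_0=\min\{\rho/M,1/L\}$. If $0<s<t<s+\sigma_0$, $(z,p)\in\cG(t)$ and $z\in B(a,\rho)\times\R^n$, then
$$\dist((z,p),\cG(s))\le(M+2L\|p\|)(t-s).$$
\end{Proposition}
\begin{proof}
Both sides are continuous in $(z,p)$, so we may assume that $p\in\hN_{E_t}(z)$. Write $z=(x,y)$, $\sigma=t-s$ and $\kappa=e^{L\sigma}-1$. Since $L\sigma<1$, we have $\kappa\le2L\sigma$.

Take $x_k(\cdot)$, $\sigma_k$ and $x'$ from the proof of Lemma \ref{down}, with $K=M\bar B$. Thus $\sigma_k\le\sigma$, the arc $x_k([0,\sigma_k])$ lies in $B(a,2\rho)$, and
$$x_k(0)\to x,\qquad x_k(\sigma_k)\to x'.$$
The point $z'=(x',y)$ belongs to $E_s\cap W$, and $\|z'-z\|\le M\sigma$. We show that $p$ is a $\kappa\|p\|$-normal to $\cR(s)$ at $z'$.

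Let $w=(u,y')\in\cR(s)$ with $\|w-z'\|<\rho/3$. For large $k$, apply Theorem \ref{filippov} to $-F$, to its trajectory $x_k(\sigma_k-\cdot)$ on $[0,\sigma_k]$, and to the initial point $u$. The endpoint $u_k$ of the resulting trajectory satisfies $T(u_k,u)\le\sigma$ and
$$\|(u_k-x_k(0))-(u-x_k(\sigma_k))\|\le\kappa\|u-x_k(\sigma_k)\|.$$
By the triangle inequality for $T$, we have $(u_k,y')\in\cR(t)$. Let $\tilde w\in E_t$ be a cluster point of this bounded sequence. Then
$$\|(\tilde w-z)-(w-z')\|\le\kappa\|w-z'\|.$$
In particular $\|\tilde w-z\|\le(1+\kappa)\|w-z'\|$. Therefore, as $w\to z'$,
\begin{align*}
\langle p,w-z'\rangle&\le\langle p,\tilde w-z\rangle+\kappa\|p\|\,\|w-z'\|\\
&\le o(\|w-z'\|)+\kappa\|p\|\,\|w-z'\|.
\end{align*}
This is the required inequality. By (N2) there is $p'\in N_{\cR(s)}(z')$ with $\|p'-p\|\le2L\sigma\|p\|$. The pair $(z',p')\in\cG(s)$ gives the estimate.
\end{proof}

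We can now describe both limiting cones at every level. Part (ii) below is a counterpart, for state-dependent dynamics, of the right-sided formulas in \cite{MN05,MN11,NC}. Part (i) accounts for the normals that those formulas leave out.

\begin{Theorem}\label{sides}
Let $r>0$ and $z=(\alpha,\beta)\in\cl\cR(r)$, and assume (L) at $\alpha$. Then
\begin{itemize}
\item[(i)] $N_{\epi}(z,r)=\Gamma_\alpha\big(\{p:\dist((z,p),\cG(s))\to0\text{ as }s\to r-\}\big)$;
\item[(ii)] $N_{\cR(r)}(z)=\{p:\dist((z,p),\cG(t))\to0\text{ as }t\to r+\}$.
\end{itemize}
Moreover, let $\alpha\in B(a,\rho)$, with $a,\rho,L,M,\sigma_0$ as in Proposition \ref{back}. Then every $(p,\lambda)\in N_{\epi}(z,r)$ satisfies
\begin{equation}\label{rate}
\dist((z,p),\cG(s))\le(M+2L\|p\|)(r-s)\qquad\text{whenever }0<s<r<s+\sigma_0.
\end{equation}
\end{Theorem}
\begin{proof}
Let $(p,\lambda)\in N_{\epi}(z,r)$, and take $t_k,z_k,p_k$ as in \eqref{seq}. If $0<s<r<s+\sigma_0$, then $s<t_k<s+\sigma_0$ for large $k$. Apply Proposition \ref{back} to $(z_k,p_k)$ and let $k\to\infty$. This proves \eqref{rate}. Together with Proposition \ref{limsup}, it gives (i).

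The inclusion $\subset$ in (ii) follows from Lemma \ref{inner}. Conversely, let $(z_t,p_t)\in\cG(t)$ tend to $(z,p)$ as $t\to r+$. Proposition \ref{back} gives $\dist((z_t,p_t),\cG(r))\to0$, and $\cG(r)$ is closed.
\end{proof}

For $r>0$ and $z=(\alpha,\beta)\in\cl\cR(r)$ with (C) at $\alpha$, consider the identity
\begin{equation}\label{L}
N_{\epi}(z,r)=\Gamma_\alpha\big(N_{\cR(r)}(z)\big).
\end{equation}
By Proposition \ref{limsup}, the inclusion $\supset$ always holds, and \eqref{L} coincides with \eqref{IL} when $\alpha\ne\beta$. We say that $r$ is \emph{exceptional at $z$} if \eqref{L} fails. The next theorem is our main result.

\begin{Theorem}\label{main}
Let $F:\R^n\rightrightarrows\R^n$ be any multifunction.
\begin{itemize}
\item[(i)] There is a meagre set $D_C\subset(0,+\infty)$ such that \eqref{L} holds for every positive $r\notin D_C$ and every $z=(\alpha,\beta)\in\cl\cR(r)$ with (C) at $\alpha$.
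\item[(ii)] There is a countable set $D_L\subset(0,+\infty)$ such that \eqref{L} holds for every positive $r\notin D_L$ and every $z=(\alpha,\beta)\in\cl\cR(r)$ with (L) at $\alpha$.
\end{itemize}
\end{Theorem}
\begin{proof}
Suppose that $r$ is exceptional at $z$. By Proposition \ref{limsup}, there is $(p,\lambda)\in N_{\epi}(z,r)$ with $(z,p)\notin\cG(r)$. Necessarily $p\ne0$, so we may normalize and assume that
\begin{equation}\label{witness}
(p,\lambda)\in N_{\epi}(z,r),\qquad\|p\|=1,\qquad\dist((z,p),\cG(r))>0.
\end{equation}

(i) Let $\mathcal V$ be a countable base of open sets for $W\times\R^{2n}$. For $V\in\mathcal V$, the set
$$O_V=\{t>0:\cG(t)\cap V\ne\emptyset\}$$
is open by Lemma \ref{inner}. Hence its boundary in $(0,+\infty)$ is nowhere dense. Let $D_C$ be the union of these boundaries.

Given \eqref{witness}, choose $V\in\mathcal V$ that contains $(z,p)$ and does not meet $\cG(r)$. Then $r\notin O_V$, while $r\in\cl O_V$ by \eqref{seq}. Thus $r\in D_C$.

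(ii) The open set of points at which (L) holds is covered by countably many balls $B(a,\rho)$ as in Proposition \ref{back}. Fix one of them, with its constants $L,M,\sigma_0$. For $b>0$ and $\eta\in(0,1)$, let $D(b,\eta)$ be the set of $r\in(0,b]$ for which \eqref{witness} holds with some $z,p,\lambda$ such that
$$z\in B(a,\rho)\times b\bar B,\qquad\dist((z,p),\cG(r))\ge\eta.$$
It suffices to prove that $D(b,\eta)$ is finite. We can then take for $D_L$ the union of the sets $D(k,1/k)$ over all integers $k\ge2$ and all the balls.

For each $r\in D(b,\eta)$ choose a corresponding pair $(z_r,p_r)$. Let $s<r$ be two elements of $D(b,\eta)$ with $r-s<\sigma_0$. By \eqref{rate},
\begin{align*}
\eta\le\dist((z_s,p_s),\cG(s))&\le\|(z_s,p_s)-(z_r,p_r)\|+\dist((z_r,p_r),\cG(s))\\
&\le\|(z_s,p_s)-(z_r,p_r)\|+(M+2L)(r-s).
\end{align*}
So any two of the triples $(z_r,p_r,r)$ are at distance at least
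$$\min\{\sigma_0,\ \eta/(1+M+2L)\}.$$
These triples lie in a bounded set, so there are finitely many of them.
\end{proof}

The triples in the last step lie in a fixed bounded part of the $4n$-dimensional manifold $\R^{2n}\times\mathbb S^{2n-1}\times\R$. The proof therefore also bounds the number of jumps of size at least $\eta$: the set $D(b,\eta)$ has $O(\eta^{-4n})$ elements as $\eta\to0+$.

\begin{Remark}\label{reverse}
The bilateral minimal time function of $-F$ is $(\beta,\alpha)\mapsto T(\alpha,\beta)$. Hence all the results above remain true if (C) or (L) is assumed at $\beta$ instead of $\alpha$, and $h(\alpha,\zeta)$ is replaced by $h(\beta,-\theta)$. If $\alpha\ne\beta$ and (C) holds at both points, the two versions of Proposition \ref{limsup} give
$$h(\alpha,\zeta)=h(\beta,-\theta)=\lambda\le0$$
for every $((\zeta,\theta),\lambda)\in N_{\epi}((\alpha,\beta),r)$, at every level $r>0$.
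\end{Remark}

Theorem \ref{main} and Remark \ref{reverse} yield the following statement, in the form of \cite[Theorem 3.6]{Ng17}.

\begin{Corollary}
Let $F$ be locally Lipschitz with nonempty compact values. For all but countably many $r>0$, the following holds at every $(\alpha,\beta)$ with $T(\alpha,\beta)=r$.
\begin{itemize}
\item[(i)] Each $(\zeta,\theta)\in N_{\cR(r)}(\alpha,\beta)$ satisfies $h(\alpha,\zeta)=h(\beta,-\theta)$, and $((\zeta,\theta),h(\alpha,\zeta))$ belongs to $N_{\epi}((\alpha,\beta),r)$.
\item[(ii)] Each $((\zeta,\theta),\lambda)\in N_{\epi}((\alpha,\beta),r)$ satisfies $(\zeta,\theta)\in N_{\cR(r)}(\alpha,\beta)$ and $\lambda=h(\alpha,\zeta)=h(\beta,-\theta)\le0$.
\end{itemize}
\end{Corollary}

At a level that is not exceptional, one sub-level set determines several properties of $T$ that involve all nearby levels. Let $\Pi(p,\lambda)=p$.

\begin{Corollary}\label{conseq}
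Let $r>0$ and $z=(\alpha,\beta)\in\cl\cR(r)$. Assume that (C) holds at $\alpha$ and that $r$ is not exceptional at $z$.
\begin{itemize}
\item[(i)] $N^C_{\epi}(z,r)=\cl\co\Gamma_\alpha(N_{\cR(r)}(z))$ and $N^C_{\cR(r)}(z)=\cl\Pi(N^C_{\epi}(z,r))$.
\item[(ii)] $\epi$ is Clarke regular at $(z,r)$ if and only if $\cR(r)$ is Clarke regular at $z$.
\item[(iii)] If $T$ is lower semicontinuous and $T(z)=r$, then
\begin{align*}
\partial T(z)&=\{(\zeta,\theta)\in N_{\cR(r)}(z):h(\alpha,\zeta)=-1\},\\
\partial^\infty T(z)&=\{(\zeta,\theta)\in N_{\cR(r)}(z):h(\alpha,\zeta)=0\}.
\end{align*}
In particular, $T$ is finite and Lipschitz near $z$ if and only if $h(\alpha,\zeta)<0$ for every nonzero $(\zeta,\theta)\in N_{\cR(r)}(z)$.
\end{itemize}
\end{Corollary}
\begin{proof}
For (i), take closed convex hulls in \eqref{L} and use $\cl\Pi(\cl\co X)=\cl\co\Pi(X)$. For (ii), compare \eqref{L} with Theorem \ref{frechet}, noting that $\Pi(\Gamma_\alpha(N))=N$. In (iii) we have $\alpha\ne\beta$, so $h(\alpha,\zeta)\le0$ on $N_{\cR(r)}(z)$. The assertions then follow from \eqref{L} and the Lipschitz criterion in Section 2.1.
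\end{proof}

The equality of dimensions proved in \cite{Ng17} extends as well. By the dimension of a convex cone we mean the dimension of its linear span.

\begin{Theorem}
Let $r>0$ and $z=(\alpha,\beta)\in\cl\cR(r)$, and assume (C) at $\alpha$. Then
$$\dim\hN_{\epi}(z,r)=\dim\hN_{\cR(r)}(z).$$
If $r$ is not exceptional at $z$, then $\dim N^C_{\epi}(z,r)-\dim N^C_{\cR(r)}(z)$ is $0$ or $1$. It is $0$ if and only if $(\zeta,\theta)\mapsto h_-(\alpha,\zeta)$ agrees on $N_{\cR(r)}(z)$ with a linear function.
\end{Theorem}
\begin{proof}
By Theorem \ref{frechet}, $\Pi$ maps the convex cone $X=\hN_{\epi}(z,r)$ bijectively onto $\hN_{\cR(r)}(z)$. A linear map that is injective on $X$ is injective on its span $X-X$. This proves the first assertion.

By \eqref{L}, the span $Y$ of $N^C_{\epi}(z,r)$ is the span of $\Gamma_\alpha(N_{\cR(r)}(z))$. Hence $\Pi$ maps $Y$ onto the span of $N^C_{\cR(r)}(z)$, with a kernel of dimension at most one. The kernel is trivial exactly when $Y$ is contained in the graph of a linear function.
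\end{proof}

\section{Sharpness of the results}
We begin by showing that Theorem \ref{frechet} needs a condition at one of the endpoints. Upper semicontinuity is not enough, even together with a one-sided Lipschitz condition.

\begin{Example}\label{jump}
Let $n=1$. Let $F$ be $\{1\}$ on $(-\infty,0)$, $\{1/2\}$ on $(0,1)$ and $\{1/4\}$ on $(1,+\infty)$, with $F(0)=[1/2,1]$ and $F(1)=[1/4,1/2]$. Near $z=(0,1)$ we have
$$T(x,y)=2+g(2y-2)-g(x),\qquad g(u)=\max\{u,2u\}.$$
So $\cR(2)$ is locally the half-plane $\{2y-2\le x\}$, and $(-1,2)\in\hN_{\cR(2)}(z)$. On the other hand, $T$ is Lipschitz near $z$, and $T(\cdot,1)$ has a concave corner at $0$. The first fact excludes nonzero horizontal normals and the second excludes Fr\'echet subgradients. Hence $\hN_{\epi}(z,2)=\{0\}$.
\end{Example}

From now on $n=2$. We denote by $J$ the rotation by $\pi/2$, and by $\angle(x,y)\in[0,\pi]$ the angle between two nonzero vectors. Exceptional levels occur even where $T$ is Lipschitz.

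\begin{Example}\label{bilinear}
Let $F(x)=\{u_1Jx+u_2x:|u_1|\le1,\ |u_2|\le1\}$. Polar coordinates give
$$T(x,y)=\max\big\{\angle(x,y),\ \big|\log\|y\|-\log\|x\|\big|\big\}\qquad(x,y\ne0).$$
For $\alpha\ne0$, the point $z=(\alpha,-\alpha)$ is interior to $\cR(\pi)$, so $N_{\cR(\pi)}(z)=\{0\}$. But $(z,\pi)$ is a boundary point of the closed set $\epi$, so $N_{\epi}(z,\pi)\ne\{0\}$.
\end{Example}

The last two theorems show that both parts of Theorem \ref{main} are optimal. In each of them we obtain a point $z=(\alpha,\beta)$ with
\begin{equation}\label{fail}
T(z)=r\qquad\text{and}\qquad N_{\epi}(z,r)\not\subset\cl\co\Gamma_\alpha\big(N_{\cR(r)}(z)\big).
\end{equation}
Thus \eqref{L} fails, and so does the formula for $N^C_{\epi}$ in Corollary \ref{conseq}(i).

\begin{Theorem}\label{sharpL}
Let $D\subset(0,+\infty)$ be countable. There is a bounded, locally Lipschitz $F:\R^2\rightrightarrows\R^2$ with nonempty compact convex values such that, for every $r\in D$, \eqref{fail} holds at some $z$. If $\inf D>0$, then $F$ can be taken globally Lipschitz and equal to $\{0\}$ outside the unit disc.
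\end{Theorem}
\begin{proof}
We may assume that $D$ is nonempty. Suppose first that $\inf D>0$. List the elements of $D$ without repetition as $r_1,r_2,\dots$, and put $c_k=\pi/r_k$ and $\bar c=\pi/\inf D$. Define
\begin{align*}
g(c)&=c+\sum_{k:\,c_k\le c}2^{-k}&&(0\le c\le\bar c),\\
\gamma_0(s)&=\inf\{c\in[0,\bar c]:g(c)\ge s\}&&(0\le s\le g(\bar c)).
\end{align*}
Since $g(c')-g(c)\ge c'-c$ for $c'\ge c$, the function $\gamma_0$ is $1$-Lipschitz. It vanishes at $0$ and equals $c_k$ on $[g(c_k)-2^{-k},g(c_k)]$. Let $\gamma(\rho)=\gamma_0((1-\rho)g(\bar c))$ for $0\le\rho\le1$, and $\gamma(\rho)=0$ for $\rho>1$. The multifunction
$$F(x)=\{u\,\gamma(\|x\|)Jx:|u|\le1\}$$
is globally Lipschitz, and $\|x\|$ is constant along its trajectories.

Fix $k$, and choose $\alpha\ne0$ such that $\gamma=c_k$ near $\|\alpha\|$. Let $z=(\alpha,-\alpha)$. Near $z$, we have $T(x,y)=\angle(x,y)/c_k$ on the hypersurface $\Sigma=\{\|x\|=\|y\|\}$, and $T=+\infty$ off $\Sigma$. Thus $T(z)=r_k$, and $\cR(r_k)$ coincides with $\Sigma$ near $z$. It follows that $N_{\cR(r_k)}(z)=\R(\alpha,\alpha)$. Since $h(\alpha,\pm\alpha)=0$, the set $\cl\co\Gamma_\alpha(N_{\cR(r_k)}(z))$ lies in the hyperplane $\{\lambda=0\}$.

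Now let $\beta\to-\alpha$ with $\|\beta\|=\|\alpha\|$ and $\beta\ne\pm\alpha$. The function $\angle/c_k$ is smooth near $(\alpha,\beta)$ and touches $T$ from below at this point. Its gradient $p_\beta$ there has norm $\sqrt2/(c_k\|\alpha\|)$. So $(p_\beta,-1)$ is a Fr\'echet normal to $\epi$ at $((\alpha,\beta),T(\alpha,\beta))$, and $T(\alpha,\beta)\to r_k$. A cluster point of these normals is an element of $N_{\epi}(z,r_k)$ with $\lambda=-1$. This proves \eqref{fail}.

For general $D$, let $F_j$ be the multifunction constructed for $D\cap[1/j,+\infty)$, $j\ge1$, with $F_j=\{0\}$ if this set is empty. Put $a_j=(3j,0)$, and choose $\mu_j\in(0,1]$ such that the values of $\mu_jF_j$ lie in $\bar B$. Define $F(x)=\mu_jF_j((x-a_j)/\mu_j)$ on $B(a_j,\mu_j)$, and $F(x)=\{0\}$ outside these discs. The discs form a disjoint, locally finite family. No trajectory enters or leaves one of them, and the rescaling preserves travel times. Hence $F$ has the required properties.
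\end{proof}

\begin{Theorem}\label{sharpC}
Let $\omega:[0,+\infty)\to[0,+\infty)$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega(\tau)/\tau\to+\infty$ as $\tau\to0+$. Let $D\subset(0,+\infty)$ be meagre. There is a bounded vector field $f:\R^2\to\R^2$ with
$$\|f(x)-f(x')\|\le\omega(\|x-x'\|)\qquad\text{for all }x,x'$$
such that, for $F=\{f\}$ and every $r\in D$, \eqref{fail} holds at some $z$.
\end{Theorem}
\begin{proof}
\textbf{Step 1: the vector field.} Cover $D$ by compact nowhere dense sets $C_j\subset(0,+\infty)$, $j\ge1$. For each $j$, let $(d_{jk})_{k\ge1}$ be a dense sequence in $(0,+\infty)\setminus C_j$. Every point of $C_j$ is then the limit of a subsequence. Choose $\ell_{jk}>0$ with
\begin{equation}\label{gap}
4\ell_{jk}<\dist(d_{jk},C_j\cup\{0\}).
\end{equation}
Fix smooth functions $\varphi,\psi$ with compact support in $(-1,1)$ such that
$$0\le\varphi\le1,\quad\varphi(0)=1,\qquad\psi(0)=0,\quad\psi'(0)=1,\quad|\psi'|\le1.$$
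Put
$$\chi_{jk}(s)=\varphi\Big(\frac{s-d_{jk}}{\ell_{jk}}\Big)-\varphi\Big(\frac s{\ell_{jk}}\Big),\qquad A_{jk}=2\big(\sup|\chi_{jk}'|+\sup|\chi_{jk}''|\big).$$
By the assumption on $\omega$, we can choose $0<\delta_{jk}\le\min\{\ell_{jk},2^{-j-k-3}\}$ such that
\begin{equation}\label{small}
A_{jk}\delta_{jk}\le2^{-j-k-1},\qquad A_{jk}\tau\le2^{-j-k-2}\omega(\tau)\quad\text{for }0\le\tau\le\delta_{jk}.
\end{equation}
Let $c_{jk}=2^{-j}(1+2^{-k-1})$ and $I_{jk}=(c_{jk}-\delta_{jk},c_{jk}+\delta_{jk})$. The intervals $I_{jk}$ are pairwise disjoint, and none of them contains a point $2^{-i}$, $i\ge1$. The interval $U_j=(3\cdot2^{-j-2},3\cdot2^{-j-1})$ contains $2^{-j}$ and all the $I_{jk}$, and it meets no $I_{ik}$ with $i\ne j$.

For $x=(x_1,x_2)$ define
$$P_{jk}(x)=\delta_{jk}\,\psi\Big(\frac{x_2-c_{jk}}{\delta_{jk}}\Big)\chi_{jk}(x_1),\qquad P=\sum_{j,k}P_{jk}.$$
On each horizontal line at most one term is not identically zero. The functions $q_{jk}=\partial P_{jk}/\partial x_1$ satisfy $|q_{jk}|\le A_{jk}\delta_{jk}$ and, by \eqref{small},
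$$|q_{jk}(x)-q_{jk}(x')|\le A_{jk}\min\{\delta_{jk},\|x-x'\|\}\le2^{-j-k-2}\omega(\|x-x'\|).$$
Hence $q=\partial P/\partial x_1$ satisfies $|q|\le1/2$ and has modulus of continuity $\omega/4$. The field
$$f(x)=\Big(\frac1{1+q(x)},\,0\Big)$$
is therefore bounded and has modulus of continuity $\omega$.

Along a trajectory of $f$, the coordinate $x_2$ is constant and $x_1+P(x)$ increases at unit rate. Thus
\begin{equation}\label{Tex}
T(x,y)=y_1-x_1+P(y)-P(x)\qquad\text{if }x_2=y_2\text{ and }x_1\le y_1,
\end{equation}
and $T(x,y)=+\infty$ otherwise. In particular, $T$ is lower semicontinuous.

\textbf{Step 2: a limiting normal to the epigraph.} Fix $j$ and $r\in C_j$. Let $\alpha=(0,2^{-j})$, $\beta=(r,2^{-j})$ and $z=(\alpha,\beta)$. Then $T(z)=r$.

At $z_k=((0,c_{jk}),(d_{jk},c_{jk}))$ we have $T(z_k)=d_{jk}$. The right-hand side of \eqref{Tex} is smooth near $z_k$ and touches $T$ from below at $z_k$. Its gradient there is $p^*=((-1,1),(1,1))$. Hence $(p^*,-1)\in\hN_{\epi}(z_k,d_{jk})$. Taking a subsequence with $d_{jk}\to r$, we obtain
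\begin{equation}\label{pstar}
(p^*,-1)\in N_{\epi}(z,r).
\end{equation}

\textbf{Step 3: the normals to $\cR(r)$.} Let $(x,y)\in\cR(r)$ with $x_2\in U_j$, and let $(\zeta,\theta)\in\hN_{\cR(r)}(x,y)$. Put $\lambda=h_-(x,\zeta)$. We claim that
\begin{equation}\label{half}
\zeta_2+\theta_2+\lambda\le0.
\end{equation}
Set $Q(u)=P(y_1,u)-P(x_1,u)$ and $\Delta_k=\chi_{jk}(y_1)-\chi_{jk}(x_1)$. Then
$$Q(u)=\Delta_k\delta_{jk}\,\psi\Big(\frac{u-c_{jk}}{\delta_{jk}}\Big)\qquad\text{for }u\in I_{jk},$$
and $Q=0$ on the rest of $U_j$. So $Q$ is Lipschitz on $U_j$ with constant $\sup_k|\Delta_k|\le2$. On $I_{jk}$ it has Lipschitz constant $|\Delta_k|$ and satisfies $|Q|\le2\delta_{jk}$.

By Theorem \ref{frechet}, $((\zeta,\theta),\lambda)\in\hN_{\epi}((x,y),r)$. By \eqref{Tex}, the points
$$\big((x_1,x_2+u),\ (y_1,x_2+u),\ r+Q(x_2+u)-Q(x_2)\big)$$
belong to $\epi$. Therefore
\begin{equation}\label{test}
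u(\zeta_2+\theta_2)+\lambda\big(Q(x_2+u)-Q(x_2)\big)\le o(u)\qquad\text{as }u\to0+.
\end{equation}
This proves \eqref{half} if $\lambda=0$.

Suppose that $\lambda<0$. Then $T(x,y)=r$, since otherwise $((x,y),r-u)\in\epi$ for small $u>0$, which would force $\lambda\ge0$. Hence $r=y_1-x_1+Q(x_2)$.

If $|\Delta_k|>1$, then $\chi_{jk}(x_1)$ and $\chi_{jk}(y_1)$ are nonzero and of opposite signs. Since $x_1\le y_1$, this gives $|x_1|<\ell_{jk}$ and $|y_1-d_{jk}|<\ell_{jk}$. By \eqref{gap} we conclude that
$$|\Delta_k|>1\quad\Longrightarrow\quad|Q(x_2)|=|r-(y_1-x_1)|>2\ell_{jk}\ge2\delta_{jk}.$$
So if $Q(x_2)=0$, then $|\Delta_k|\le1$ for all $k$. If $Q(x_2)\ne0$, then $x_2$ lies in some open interval $I_{jk}$, and $|\Delta_k|\le1$ for this $k$. In both cases $Q$ is $1$-Lipschitz near $x_2$. The second term in \eqref{test} is then at least $\lambda u$, and \eqref{half} follows.

Since $h$ is continuous, \eqref{half} passes to limiting normals at $z$. Thus $\cl\co\Gamma_\alpha(N_{\cR(r)}(z))$ lies in the half-space $\{\zeta_2+\theta_2+\lambda\le0\}$. The normal \eqref{pstar} has $\zeta_2+\theta_2+\lambda=1$. This proves \eqref{fail}.
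\end{proof}

\begin{Remark}
There are meagre subsets of $(0,+\infty)$ whose complement has Lebesgue measure zero. So the limiting identity can fail at almost every level for a H\"older continuous, or even log-Lipschitz, vector field. By Theorem \ref{frechet}, the Fr\'echet identity holds at every level for the same field.
\end{Remark}

\end{document}
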